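# Black-box lower bounds for covariance modeling of discrete data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian copula can be fitted to discrete data by repeatedly calling software written for Gaussian data. We determine the worst-case cost of this approach when the covariance model is accessible only through its Gaussian maximum likelihood routine, which accepts positive semidefinite input. We take $N$ independent, identically distributed vectors of $d$ counts, with known, nondegenerate margins of bounded second moment. The model consists of two correlation matrices, with eigenvalues between a small $\varepsilon$ and a constant, and correlations bounded away from $\pm1$. Discrete maximum likelihood then has squared Frobenius risk at most of order $1/N$. We show that, for large $d$ and $N\le cd/\varepsilon^2$, the best algorithm making at most $e^{cd}$ calls has worst-case risk of order $\min(d,d^2/N)$. This rate is also attained without calling the routine. For $N\ge Cd/\varepsilon^2$, $d+1$ calls achieve risk of order $1/N$. In certain larger models, a gap of order $d/\ln d$ remains when the routine fits free variances. A gap of order $d$ remains, in ill-conditioned models, when it accepts indefinite input.

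*Keywords:* Count data, EM algorithm, Gaussian copula, minimax risk, oracle complexity.

## 1. Introduction

Software for Gaussian covariance models is plentiful, and it is attractive to reuse it for discrete responses. Popovic, Hui and Warton [16] proposed a way of doing so for an arbitrary likelihood-based model. They couple the margins by a Gaussian copula, pass a weighted covariance matrix of randomized residuals to the Gaussian routine, update the weights and repeat. The method is general because it never looks inside the routine.

Other estimators have the same design. Guo et al. [9] call the graphical lasso within an EM algorithm, and Fan et al. [6] pass an estimated latent correlation matrix to a Gaussian method. Known limitations mostly concern how the input is computed. Nikoloulopoulos [14] documented the bias caused by jittering, and the sample size and bias of importance sampling are studied in [3, 5]. These difficulties can in principle be removed by a better E-step.

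In this article, we show that the design has a limitation which no E-step removes. We construct a model with two well-conditioned members, a true matrix and a decoy. When $d$ is large, the discrete likelihood identifies the true matrix from one observation. However, until $N$ is of order $d$, the Gaussian routine returns the decoy with high probability on each of exponentially many positive semidefinite inputs, however these are computed from the data. Under the conditions of Section 2.2, we find the worst-case risk over two-member models, up to constants, on both sides of a threshold at $N\asymp d/\varepsilon^2$. Here $\varepsilon$ is a lower bound on the eigenvalues.

The question is closest to that of Fotakis et al. [7], who ask when algorithms for fully observed data transfer to coarsened data. They give a general reduction, with cost polynomial in the number of possible labels, and prove that Gaussian mean estimation is NP-hard for nonconvex cells. Mean estimation with convex cells is developed further in [10]. Our cells are rectangles, and our lower bound needs no complexity assumption. We know of no earlier lower bound that covers all algorithms built on a Gaussian fitting routine.

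Section 2 gives the example, the lower bound and a matching algorithm. Section 3 applies the bound to existing methods and extends it to two other kinds of routine. Section 4 discusses its scope, and the longer proofs are in Appendix A.

## 2. Model formulation and estimation

### 2.1. Notation

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ are the operator, Frobenius and trace norms. The entrywise product is $\circ$. The *risk* of an estimator $\hat R$ is $\mathrm E\|\hat R-R\|_F^2$.

Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\Gamma$ and $\Lambda$ below. Their values may change between occurrences.

### 2.2. Model formulation

Let $Z_1,\dots,Z_N$ be independent $\mathcal N_d(0,R)$ vectors, where $R$ is a correlation matrix. We observe $Y_{ij}=F_{ij}^{-1}\{\Phi(Z_{ij})\}$, with the margins $F_{ij}$ known. The finite values of $\Phi^{-1}\{F_{ij}(y)\}$ are the *cut points*.

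**Condition 1.** Each $F_{ij}$ is a distribution on $\{0,1,\dots\}$ with second moment at most $\Gamma$.

**Condition 2.** $F_{ij}=F_j$ does not depend on $i$, and has a cut point $a_j$ with $|a_j|\le\Gamma$.

Theorem 1 needs only Condition 1. It therefore covers binary, ordinal, Poisson and negative binomial regressions with bounded second moments.

Fix $\Lambda\ge2$. Let $\mathcal C(\varepsilon)$ be the set of positive definite correlation matrices with eigenvalues in $[\varepsilon,\Lambda]$ and $|R_{jk}|\le1-1/\Lambda$ for $j\ne k$.

### 2.3. Estimation

**Definition 1** (Gaussian routine). A *model* $\mathcal M$ is a compact set of positive definite correlation matrices. Its Gaussian routine takes a positive semidefinite matrix $S$ and returns the maximizer over $\mathcal M$ of
$$\ell_S(R)=-\ln\det R-\operatorname{tr}(R^{-1}S).$$
Ties are broken lexicographically.

**Definition 2** (Wrapper). A *wrapper* sees the data and the margins, makes at most $T$ calls to the Gaussian routine, and outputs a matrix $\hat R$. It may be adaptive and randomized, and its computation is unlimited. It has no other access to $\mathcal M$.

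**Definition 3** (Decoy model). Let $d\ge24$ and $n=\lfloor d/12\rfloor$, so that $n\ge d/20$. Let $J$ be the $6\times6$ matrix of ones and $Q=(6I_6-J)/5$. For $0<t<1$ and an $n\times n$ matrix $P$ with $\|P\|<1$, put
$$K_P=\begin{pmatrix}I&P\\P^\top&I\end{pmatrix},\qquad R(t,P)=\{(1-t)I_{2n}\otimes Q+tK_P\otimes J\}\oplus I_{d-12n}.$$
For $0<\eta\le1/20$ and an orthogonal matrix $\Omega$, define
$$R_\Omega=R(\eta,4\Omega/5),\qquad R_*=R(\eta/2,0),\qquad \mathcal M_\Omega=\{R_*,R_\Omega\}.$$

The variables thus form $2n$ blocks of six, and $\Omega$ describes the dependence between block sums. Apart from the identity block, $R(t,P)$ has the eigenvalue $6(1-t)/5$ with multiplicity $10n$, together with the eigenvalues of $6tK_P$. Hence $\mathcal M_\Omega\subset\mathcal C(\eta)$.

Let $B$ be the $d\times2n$ matrix whose columns are the block indicators divided by $\sqrt6$. For symmetric $S$, put $A=B^\top SB$, and let $A_{12}$ be its upper right $n\times n$ block. Up to a term that does not depend on $(t,P)$,
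$$\ell_S\{R(t,P)\}=-10n\ln(1-t)-2n\ln t-\ln\det K_P-\frac{w(S)}{1-t}-\frac{\operatorname{tr}(K_P^{-1}A)}{6t}.\tag{1}$$
Here $w(S)$ is $5/6$ times the trace of $S$ on the space of within-block contrasts.

**Lemma 1.** *For positive semidefinite $S$,*
$$\ell_S(R_*)-\ell_S(R_\Omega)\ge\frac n{10}+\frac{7\operatorname{tr}A-40\langle A_{12},\Omega\rangle}{54\eta}.\tag{2}$$
*In particular, the routine for $\mathcal M_\Omega$ returns $R_*$ whenever $\langle A_{12},\Omega\rangle\le\|A_{12}\|_{\rm tr}/3$.*

*Proof.* For $P=4\Omega/5$ we have
$$\det K_P=(9/25)^n,\qquad \operatorname{tr}(K_P^{-1}A)=(25\operatorname{tr}A-40\langle A_{12},\Omega\rangle)/9.$$
The logarithmic terms in Eq. (1) contribute
$$n\Big\{\ln\frac{36}{25}+10\ln\frac{1-\eta}{1-\eta/2}\Big\}\ge \frac n{10}$$
to the difference. The term in $w(S)\ge0$ contributes a nonnegative amount, which gives Eq. (2). The last claim follows because $A\succeq0$ implies $\operatorname{tr}A\ge2\|A_{12}\|_{\rm tr}$. □

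To see $R_\Omega$, a wrapper must therefore find an input aligned with $\Omega$. The next lemma shows that discrete data do not supply one.

**Lemma 2.** *Assume Condition 1. Let $\Omega$ be Haar distributed, and let the data be generated from $R_\Omega$. Let $M_1,\dots,M_L$ be $n\times n$ matrices that are functions of the data, with $\|M_t\|_{\rm tr}\le1$ and $\|M_t\|_F\le\kappa$. Then*
$$\mathrm E\max_t\langle M_t,\Omega\rangle_+\le C\Big\{\eta+\eta\sqrt{N/d}+\kappa\sqrt{\ln(L+1)/d}\Big\}.$$

The proof is in Appendix A.1. It integrates by parts against the prior, as in the van Trees inequality [8] and the score attack [2]. Our main lower bound follows by hiding the instance from the algorithm, a standard device in oracle complexity [13].

**Theorem 1.** *Assume Condition 1, $d\ge24$ and $0<\eta\le1/20$. Let $\Omega$ be Haar distributed, and let the data be generated from $R_\Omega$. Run any wrapper with the routine for $\mathcal M_\Omega$. With probability at least*
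$$1-C\Big\{\eta+\eta\sqrt{N/d}+\sqrt{\ln(T+2)/d}\Big\},$$
*every call returns $R_*$ and $\|\hat R-R_\Omega\|_F^2\ge\eta^2d$.*

*Proof.* Fix the internal randomness of the wrapper. Consider the run in which every call is answered by $R_*$. Its inputs and its output are functions of the data alone.

For the $t$th input, put $M_t=A_{12}/\|A_{12}\|_{\rm tr}$. Let $\hat P$ be the upper right block of $B^\top\hat RB$, and put $M_{T+1}=\hat P/(\sqrt n\|\hat P\|_F)$. In both cases $0/0=0$. These matrices have trace norm at most 1. By Lemma 2 with $\kappa=1$ and Markov's inequality, $\langle M_t,\Omega\rangle\le1/3$ for all $t\le T+1$ with the stated probability.

On this event, Lemma 1 and induction on $t$ show that the actual run coincides with the run just considered. Moreover, the cosine of the angle between $\hat P$ and $\Omega$ is at most $1/3$. The upper right block of $B^\top R_\Omega B$ is $24\eta\Omega/5$, so
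$$\|\hat R-R_\Omega\|_F^2\ge\|\hat P-24\eta\Omega/5\|_F^2\ge\tfrac89(24\eta/5)^2n\ge\eta^2d.\qquad\square$$

The exponential number of calls has the right order for this example. Take $S=\lambda Bzz^\top B^\top$ with $z=(x^\top,e_1^\top)^\top$, where $x$ ranges over a 1-net of the unit sphere with at most $3^n$ points. Some $x$ has $x^\top\Omega e_1\ge1/2$. For this $x$ and large $\lambda$, Eq. (1) shows that $R_\Omega$ is returned.

#### 2.3.1. Minimax risk

Let $r(N,T,\varepsilon)$ be the infimum over wrappers of the largest risk, taken over all two-member models $\mathcal M\subset\mathcal C(\varepsilon)$ and both choices of $R\in\mathcal M$.

**Theorem 2.** *Assume Conditions 1–2, $d\ge C$ and $0<\varepsilon\le c$.*

*(a) If $N\le cd/\varepsilon^2$ and $T\le e^{cd}$, then $r(N,T,\varepsilon)\asymp\min(d,d^2/N)$. This rate is attained with no calls.*

*(b) If $N\ge Cd/\varepsilon^2$ and $T\ge d+1$, then $r(N,T,\varepsilon)\asymp1/N$.*

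*(c) For every $N\ge1$ and distinct $R,R'\in\mathcal C(0)$, the discrete maximum likelihood estimator over $\{R,R'\}$ errs with probability at most $C/(N\|R-R'\|_F^2)$. Its risk is therefore at most $C/N$.*

For $d\le N\le cd/\varepsilon^2$, the best wrapper thus loses a factor of order $d^2$ to maximum likelihood. Above the threshold, a single call is useful in much larger models too.

**Theorem 3.** *Assume Condition 2, $0<\varepsilon\le1$ and $N\ge Cd/\varepsilon^2$. There is a wrapper making at most one call whose risk is at most $C\ln|\mathcal M|/(N\varepsilon^2)$, for every finite model $\mathcal M\subset\mathcal C(\varepsilon)$ with $2\le|\mathcal M|\le e^{\sqrt N}$ and every $R\in\mathcal M$.*

Both theorems are proved in Appendix A.3.

#### 2.3.2. Algorithm

The upper bounds use the observable variables $X_{ij}=\mathbf 1\{Z_{ij}>a_j\}-\{1-\Phi(a_j)\}$. Let $\tau(R)$ be the off-diagonal part of $\mathrm E X_iX_i^\top$. Its entries are
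$$\tau_{jk}(R_{jk})=\int_0^{R_{jk}}\phi_2(a_j,a_k;\rho)\,d\rho,$$
where $\phi_2(\cdot,\cdot;\rho)$ is the standard bivariate Gaussian density. On $|\rho|\le1-1/\Lambda$ the integrand is smooth and lies between two positive constants. Hence
$$\|\tau(R)-\tau(R')\|_F\asymp\|R-R'\|_F\qquad\text{on }\mathcal C(0).\tag{3}$$
The inverse of $\tau_{jk}$ on this range extends to a function $g_{jk}=g_{kj}$ on $\mathbb R$ whose first three derivatives are bounded by $C$. We apply $g$ to matrices entrywise, off the diagonal.

---

**Algorithm 1** A wrapper for $N\ge Cd/\varepsilon^2$

1. Compute sample versions $\hat\tau_1,\hat\tau_2$ of $\tau(R)$ from two disjoint sets of $\lfloor N/2\rfloor$ observations.
2. Form the half-sample jackknife [18]
$$\hat S=I+2g\{(\hat\tau_1+\hat\tau_2)/2\}-\{g(\hat\tau_1)+g(\hat\tau_2)\}/2.$$
3. For $t=1,\dots,d$, let $E_t=s(G_t+G_t^\top)/2$, where $s=\varepsilon/(6\sqrt d)$ and the $G_t$ have independent standard Gaussian entries. Call the routine on those of $\hat S,\hat S+E_1,\dots,\hat S+E_d$ that are positive semidefinite.
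4. Select a returned matrix with the largest discrete likelihood, or $I$ if there is none.
5. Project it onto the Frobenius ball with center $\hat S$ and radius $C_0d/\sqrt N$, with $C_0$ from Lemma 4.

---

The wrapper in Theorem 3 simply calls the routine on $\hat S$. It outputs $I$ if $\hat S$ is not positive semidefinite.

## 3. Application to covariance modeling methods

### 3.1. Application to EM and plug-in algorithms

The algorithm of [16] is a wrapper that makes one call per iteration, since its weights are nonnegative. It remains a wrapper with any number of residuals, with an exact E-step, and with restarts chosen from the data. The same is true of a method that estimates the latent correlations, repairs the estimate to be positive semidefinite, and calls the routine.

Theorem 1 applies to all of these when they are run on $\mathcal M_\Omega$. Fix a sufficiently small $\eta$ and let $d$ be large. With $N\le d$ observations and $e^{cd}$ iterations, they obtain only the decoy with probability at least $0.99$. On the other hand, $\|R_\Omega-R_*\|_F^2\ge\eta^2d$. Under Condition 2, Theorem 2(c) shows that the maximizer of the discrete likelihood is correct with probability at least $1-C/(\eta^2d)$, even when $N=1$.

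This does not conflict with consistency of the maximizer in fixed dimension, which is considered in [16]. The obstacle lies in reaching the maximizer through the routine.

### 3.2. Application to other Gaussian routines

We consider two alternatives to Definition 1. An *indefinite-input routine* accepts every symmetric $S$. A *free-variance routine* accepts positive semidefinite $S$ with positive diagonal, and maximizes $\ell_S(DRD)$ over $R\in\mathcal M$ and positive diagonal $D$. In both cases, further decoys keep $R_\Omega$ hidden.

**Theorem 4.** *Assume Conditions 1–2, $d\ge C$ and $T\le e^{cd}$. Put $\delta=\min(1,d/N)$. For either kind of routine and every wrapper, there is an infinite compact model in $\mathcal C(0)$ on which the wrapper has worst-case risk at least $cd\delta$, and for which the following holds.*

*(a) For indefinite input, an estimator that knows the model has worst-case risk at most $C\delta$. All eigenvalues in the model are at least $c\sqrt\delta/d$.*

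*(b) For free variances, an estimator that knows the model has worst-case risk at most $C\delta\ln d$. All eigenvalues in the model are at least $c\sqrt\delta$.*

The proof is in Appendix A.4.

## 4. Discussion

An algorithm that accepts any Gaussian covariance routine cannot always match discrete maximum likelihood with a subexponential number of calls. Below the threshold $N\asymp d/\varepsilon^2$, the routine improves the worst-case risk by at most a constant factor, even when the model has two members. Above the threshold, a simple wrapper attains the optimal rate for such models.

The models used in our lower bounds are constructed for the purpose. The results do not rule out good algorithms for a specified model, such as factor analysis or a sparse graph, whose structure the analyst can exploit. Our constants are not explicit, and the upper bounds assume known margins without covariates. We have not determined whether the gaps in Theorem 4, or the factor $\varepsilon^{-2}$ in the risk bound of Theorem 3, are sharp.

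## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 2

**Step 1: integration by parts.** Let $p_\Omega(y)$ be the probability of the data $y$. It is smooth in $\Omega$ in a neighborhood of the orthogonal group, and its countable support does not depend on $\Omega$. Let $G=\nabla_\Omega\ln p_\Omega(Y)$ be the $n\times n$ matrix of ordinary partial derivatives.

Put $M_0=0$ and $u_t=\langle M_t(y),\Omega\rangle$. For $\beta>0$, let $w_t=e^{\beta u_t}/\sum_{k=0}^Le^{\beta u_k}$. The entropy of $(w_t)$ is at most $\ln(L+1)$, so
$$\max_tu_t\le\sum_tw_tu_t+\beta^{-1}\ln(L+1).$$

Let $H_a$ range over the orthonormal skew-symmetric matrices $(e_je_k^\top-e_ke_j^\top)/\sqrt2$, $j<k$. Let $D_a$ denote differentiation along $\Omega e^{xH_a}$ at $x=0$. Since $\sum_aH_a^2=-(n-1)I/2$, we have $\sum_aD_a^2u_t=-(n-1)u_t/2$. Invariance of Haar measure gives, for each $y$,
$$\frac{n-1}2\int p_\Omega\sum_tw_tu_t\,d\Omega=\int p_\Omega\sum_{t,a}\big(w_tD_a\ln p_\Omega+D_aw_t\big)D_au_t\,d\Omega.$$

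The sum $\sum_aD_a\ln p_\Omega\,D_au_t$ is the inner product of $\Omega^\top M_t$ with the skew-symmetric part of $\Omega^\top G$. It is therefore at most $\|G\|$. Also,
$$\sum_{t,a}D_aw_t\,D_au_t\le\beta\sum_{t,a}w_t(D_au_t)^2\le\beta\kappa^2.$$
Summing over $y$ and optimizing $\beta$, we obtain
$$\mathrm E\max_tu_t\le\frac{2\,\mathrm E\|G\|}{n-1}+2\kappa\sqrt{\frac{2\ln(L+1)}{n-1}}.$$
It remains to prove, for each fixed $\Omega$, that
$$\mathrm E\|G\|\le C\eta\big(\sqrt{Nn}+n\big).\tag{A.1}$$

**Step 2: one block.** Let $\xi\sim\mathcal N_6\{0,(1-\eta)Q\}$. For a given observation and block, let $W(y|s)$ be the probability that $\xi+s\mathbf 1$ lies in the rectangle of the six counts $y$. We claim that
$$\sum_y\frac{|\partial_sW(y|s)|^5}{W(y|s)^4}\le Ce^{3s^2},\tag{A.2}$$
with $0/0=0$.

Put $v=6(1-\eta)/5\in[1,6/5]$. The vector $\xi+s\mathbf 1$ has the law of six independent $\mathcal N(0,v)$ variables conditioned to have sum $6s$. Hence
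$$W(y|s)=h_y(6s)/h(6s),\qquad h_y=f_1*\dots*f_6,$$
where $h$ is the $\mathcal N(0,6v)$ density, and $f_j$ is the $\mathcal N(0,v)$ density multiplied by the indicator of the interval for $y_j$.

Write $m_j(y_j)=\sup f_j$. The total variation of $f_j$ is $2m_j(y_j)$. Placing one distributional derivative on each of five factors gives $\|h_y^{(5)}\|_\infty\le32\prod_jm_j(y_j)$.

The function $h_y$ is log-concave. For each $x$, it is therefore bounded by $h_y(x)$ on one of the two half-lines with endpoint $x$. The Landau–Kolmogorov inequality $\|f'\|_\infty^5\le C\|f\|_\infty^4\|f^{(5)}\|_\infty$ on that half-line gives
$$|h_y'(x)|^5\le Ch_y(x)^4\prod_jm_j(y_j).\tag{A.3}$$

Each cut point bounds at most two intervals, so
$$\sum_km_j(k)\le1+2\sum_ae^{-5a^2/12},$$
where $a$ ranges over the cut points. By Condition 1, the cut point above the count $k$ satisfies $1-\Phi(a)\le\Gamma/(k+1)^2$. Thus at most $\sqrt{2\Gamma}$ cut points are nonpositive. For the others,
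$$e^{-5a^2/12}\le C\{1-\Phi(a)\}^{3/4}\le C(k+1)^{-3/2}.$$
Hence $\sum_km_j(k)\le C$.

Finally, $\partial_sW=6h_y'(6s)/h(6s)+(6s/v)W$. By Eq. (A.3), the sum in Eq. (A.2) is at most $C/h(6s)+C|s|^5\le Ce^{3s^2}$.

**Step 3: the score.** Let $\sigma^2=1/10$. Block $l$ of $Z_i$ can be represented as
$$\xi_{il}+\sqrt\eta\,(U_{il}+\sigma V_{il})\mathbf 1.$$
Here the vectors $U_i\sim\mathcal N_{2n}(0,K_{4\Omega/5}-\sigma^2I)$, the standard Gaussian variables $V_{il}$ and the copies $\xi_{il}$ of $\xi$ are all independent. Suppressing the indices of the block, define
$$\pi(y|u)=\mathrm E\,W\{y|\sqrt\eta(u+\sigma V)\}.$$
Let $\chi_{il}$ be $\partial_u\ln\pi$, evaluated at the counts in block $l$ of observation $i$ and at $U_{il}$. Given $U=(U_{il})$, the $\chi_{il}$ are independent and centered.

There are two expressions for the derivative,
$$\partial_u\pi=\mathrm E(VW)/\sigma=\sqrt\eta\,\mathrm E(\partial_sW).$$
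Apply Hölder's inequality to each, sum over $y$, and use Eq. (A.2) for the second. This gives
$$\mathrm E(|\chi_{il}|^5\mid U)\le C\ \text{ always},\qquad \mathrm E(|\chi_{il}|^5\mid U)\le C\eta^{5/2}\ \text{ if }|U_{il}|\le\eta^{-1/2}.\tag{A.4}$$
For the second bound we used $3s^2\le6+6\eta\sigma^2V^2$ and $6\eta\sigma^2\le0.03$.

Let $\Xi_1$ and $\Xi_2$ be the $N\times n$ matrices $(\chi_{il})_{l\le n}$ and $(\chi_{il})_{l>n}$. Up to a factor that does not depend on $\Omega$, the likelihood of observation $i$ is $\mathrm E\prod_l\pi(y_{il}|U_{il})$, where $y_{il}$ denotes block $l$. Price's identity [17] states that differentiating a Gaussian expectation with respect to an off-diagonal covariance gives the expectation of the corresponding mixed derivative. Therefore
$$G=\tfrac45\,\mathrm E(\Xi_1^\top\Xi_2\mid Y),\qquad \mathrm E\|G\|\le\mathrm E\|\Xi_1^\top\Xi_2\|.$$

**Step 4: the operator norm.** We use Theorem 1.1 of Vershynin [19]. If $H$ is a fixed $m\times N$ matrix, and $\Xi$ is $N\times n$ with independent centered entries of $L^5$ norm at most $b$, then
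$$\mathrm E\|H\Xi\|\le Cb\|H\|(\sqrt m+\sqrt n).\tag{A.5}$$

Split $\Xi_1=\Xi'+\Xi''$, where $\Xi'$ keeps the entries with $|U_{il}|\le\eta^{-1/2}$. Apply Eqs. (A.4)–(A.5), first conditionally on $(U,\Xi_2)$ and then conditionally on $(U,\Xi_1)$:
$$\mathrm E\|\Xi_2^\top\Xi'\|\le C\sqrt{\eta n}\,\mathrm E\|\Xi_2\|,\qquad \mathrm E\|\Xi''^\top\Xi_2\|\le C\sqrt n\,\mathrm E\|\Xi''\|.$$

Within each half, $l\le n$ or $l>n$, the $U_{il}$ are independent $\mathcal N(0,9/10)$ variables. Each of $\Xi_2$ and $\Xi''$ therefore has independent centered entries unconditionally. Since $\Pr(|U_{il}|>\eta^{-1/2})\le C\eta^5$, these entries have $L^5$ norms at most $C\sqrt\eta$ and $C\eta$, respectively. Eq. (A.5) with $H=I$ gives
$$\mathrm E\|\Xi_2\|\le C\sqrt\eta(\sqrt N+\sqrt n),\qquad \mathrm E\|\Xi''\|\le C\eta(\sqrt N+\sqrt n).$$
This proves Eq. (A.1). □

### Appendix A.2. Moment bounds

In this section we assume Condition 2 and $R\in\mathcal C(0)$. No constant depends on the smallest eigenvalue of $R$.

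Theorem 1 of [4] states that a Gaussian vector $\zeta$ with covariance $\Sigma\preceq q\operatorname{diag}(\Sigma)$ satisfies
$$\mathrm E\prod_kf_k(\zeta_k)\le\prod_k\|f_k(\zeta_k)\|_{L^q}$$
for nonnegative $f_k$. Combined with Hoeffding's lemma, it gives
$$\mathrm E\exp\Big[\sum_kb_k\{\mathbf 1(\zeta_k>a_k)-\Pr(\zeta_k>a_k)\}\Big]\le\exp\Big(\frac q8\sum_kb_k^2\Big).\tag{A.6}$$

**Lemma 3.** *Let $\hat\tau$ be the sample version of $\tau(R)$ from $N$ observations. For fixed symmetric $H$ and $p\ge2$,*
$$\|\langle\hat\tau-\tau(R),H\rangle\|_{L^p}\le C\big(\sqrt{p/N}+p^{3/2}/N\big)\|H\|_F.$$

*Proof.* Consider one observation. Write $f_k(z)=\mathbf 1(z>a_k)-\{1-\Phi(a_k)\}$ and
$$\Psi=\sum_{j\ne k}H_{jk}f_j(Z_j)f_k(Z_k),\qquad V_j=\sum_{k\ne j}H_{jk}f_k\{Z_k+R_{jk}(a_j-Z_j)\}.$$
The arguments in $V_j$ have covariance at most $\Lambda I$ and variances at least $1/\Lambda$. Thus Eq. (A.6) applies with $q=\Lambda^2$. The mean of the $k$th summand is at most $C|H_{jk}R_{jk}|$ in absolute value, and $\sum_kR_{jk}^2\le\Lambda$. Hence
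$$\|V_j\|_{L^{2p}}^2\le Cp\sum_kH_{jk}^2.$$

Realize $Z$ as the time-one value of a Brownian motion $Z(t)$ with covariance $tR$ and filtration $\mathcal F_t$. For $t<1$, $\mathrm E(\Psi|\mathcal F_t)$ is a smooth function of $Z(t)$. By Gaussian regression on $Z_j$, its $j$th partial derivative is $2q_j(t)\mathrm E(V_j|\mathcal F_t)$, where $q_j(t)$ is the conditional density of $Z_j$ at $a_j$. The total quadratic variation $[\Psi]$ of this martingale therefore satisfies
$$[\Psi]\le4\Lambda\sum_jI_j\sup_t\mathrm E(V_j|\mathcal F_t)^2,\qquad I_j=\int_0^1q_j(t)^2\,dt.$$

Now $I_j$ is the quadratic variation of $\Pr(Z_j>a_j|\mathcal F_t)$, a martingale with values in $[0,1]$. Its expected remaining quadratic variation is always at most 1, and iterated conditioning gives $\mathrm EI_j^k\le k!$. Thus $\|I_j\|_{L^p}\le Cp$. The Cauchy–Schwarz and Doob inequalities now give $\|[\Psi]\|_{L^{p/2}}\le Cp^2\|H\|_F^2$.

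The Burkholder–Davis–Gundy inequality for continuous martingales has constant $C\sqrt p$ [1]. Consequently,
$$\|\Psi-\mathrm E\Psi\|_{L^p}\le Cp^{3/2}\|H\|_F.$$
Finally, by [11], a sum of $N$ independent copies of a centered variable with $L^p$ norms at most $p^{3/2}$ for all $p\ge2$ has $L^p$ norm at most $C(\sqrt{pN}+p^{3/2})$. □

Part (ii) of the next lemma uses the Taylor expansion approach applied to rank correlations in [12].

**Lemma 4.** *For $N\ge2$, the matrix $\hat S$ of Algorithm 1 has the following properties.*

*(i) $\mathrm E\|\hat S-R\|_F^4\le Cd^4/N^2$.*

*(ii) There is a constant $C_0$ such that $\Pr(\|\hat S-R\|>C_0\sqrt{x/N})\le4e^{-x}$ for $d\le x\le N$.*

*(iii) We can write $\hat S-R=\Delta_1+\Delta_2$, where $\mathrm E\|\Delta_2\|_F^2\le Cd^2/N^3$ and*
$$\|\langle\Delta_1,H\rangle\|_{L^p}\le C\sqrt{p/N}\,\|H\|_F$$
*for fixed symmetric $H$ and $2\le p\le2\sqrt N$.*

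*Proof.* Put $e_h=\hat\tau_h-\tau(R)$ for $h=1,2$, and $\bar e=(e_1+e_2)/2$. The entries of $e_h$ are bounded by 2, and their $k$th absolute moments are at most $CN^{-k/2}$ for $k\le6$. Part (i) follows because $g$ is Lipschitz.

Let $g'$ and $g''$ be the matrices of derivatives at $\tau(R)$. Taylor's formula gives the decomposition in (iii) with
$$\Delta_1=g'\circ\bar e+\tfrac12g''\circ e_1\circ e_2,\qquad |\Delta_{2,jk}|\le C(|e_{1,jk}|^3+|e_{2,jk}|^3).$$
The bound for $\Delta_2$ follows from the sixth moments. For $\Delta_1$, apply Lemma 3 to the linear term, and apply it conditionally on $e_2$ to the product term.

For (ii), Eq. (A.6) with $q=\Lambda$ shows that $X_i$ is sub-Gaussian with a bounded constant. The sample covariance bound [20, Remark 5.40] gives $\|e_1\|,\|e_2\|\le C\sqrt{x/N}$ with probability at least $1-4e^{-x}$.

Write $g'_{jk}=1/\{\phi(a_j)\phi(a_k)\}+\gamma_{jk}$, where $|\gamma_{jk}|\le C|R_{jk}|$. The rows of $\gamma$ have bounded Euclidean norm, so the absolute row sums of $\gamma\circ\bar e$ are at most $C\|\bar e\|$. The other part of $g'\circ\bar e$ is a bounded diagonal rescaling of $\bar e$. Hence $\|g'\circ\bar e\|\le C\|\bar e\|$.

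The remainder $\hat S-R-g'\circ\bar e$ has entries bounded by $C(e_{1,jk}^2+e_{2,jk}^2)$. Its absolute row sums, and hence its operator norm, are at most $C(\|e_1\|^2+\|e_2\|^2)$. Since $x\le N$, part (ii) follows. □

### Appendix A.3. Proofs of Theorems 2 and 3

*Theorem 2(a).* Take $\eta=c_1\min(1,\sqrt{d/N})$. For sufficiently small $c_1$ and $c$, we have $\eta\ge\varepsilon$ and the probability in Theorem 1 is at least $1/2$. The risk averaged over $\Omega$ is then at least $\eta^2d/2$.

For the upper bound, output $I$ if $N<d$, with loss at most $\Lambda d$. Otherwise output $\hat S$ and apply Lemma 4(i).

*Theorem 2(c).* Let $H=\tau(R)-\tau(R')$. The means of $\langle\hat\tau,H\rangle$ under the two hypotheses differ by $\|H\|_F^2$. By Lemma 3, both variances are at most $C\|H\|_F^2/N$. Thresholding at the midpoint gives a test whose two error probabilities sum to at most $C/(N\|H\|_F^2)$. Maximum likelihood minimizes this sum, and Eq. (3) completes the proof.

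*Theorem 3.* Suppose that a call at $S$ returns $R'\ne R$, where $R$ is the true matrix. The inequality $\ell_S(R')\ge\ell_S(R)$ can be written as
$$\mathcal D:=\operatorname{tr}(R'^{-1}R)-\ln\det(R'^{-1}R)-d\le\langle S-R,R^{-1}-R'^{-1}\rangle.$$
The quantity $\mathcal D$ is a Bregman divergence of $-\ln\det$, both between $R$ and $R'$ and between their inverses. On $\{0\prec\Sigma\preceq bI\}$, this function is strongly convex with modulus $b^{-2}$. Hence
$$\mathcal D\ge\frac{\|R-R'\|_F^2}{2\Lambda^2},\qquad \mathcal D\ge\frac{\varepsilon^2}{2}\|R^{-1}-R'^{-1}\|_F^2.$$
Taking the geometric mean gives
$$\|R'-R\|_F\le\frac{2\Lambda}\varepsilon\langle S-R,H_{R'}\rangle,\qquad H_{R'}=\frac{R^{-1}-R'^{-1}}{\|R^{-1}-R'^{-1}\|_F}.\tag{A.7}$$

By Lemma 4(iii) with $p=\max(2,\ln|\mathcal M|)$,
$$\mathrm E\max_{R'\ne R}\langle\hat S-R,H_{R'}\rangle^2\le C\Big(\frac{\ln|\mathcal M|}N+\frac{d^2}{N^3}\Big)\le\frac{C\ln|\mathcal M|}N.$$
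By Lemma 4(ii) with $x=cN\varepsilon^2$, the matrix $\hat S$ fails to be positive semidefinite with probability at most $4e^{-cN\varepsilon^2}$. This event adds at most $Cde^{-cN\varepsilon^2}\le C/(N\varepsilon^2)$ to the risk.

*Theorem 2(b).* Run Algorithm 1 on $\{R,R'\}$. Put $H=H_{R'}$ and $b=s\sqrt{\ln d}/2$. Let $\mathcal G$ be the event that
$$\|\hat S-R\|\le C_0\sqrt{d/N},\qquad \max_t\|E_t\|\le\varepsilon/2,$$
$$\min_t\langle E_t,H\rangle\le-2b,\qquad \langle\Delta_1,H\rangle\le b.$$
The first requirement fails with probability at most $4e^{-d}$, by Lemma 4(ii). The second fails with probability at most $de^{-d/2}$, since $\Pr(\|G_t\|>3\sqrt d)\le e^{-d/2}$. The third fails with probability $\Phi(\sqrt{\ln d})^d$. The fourth fails with probability at most $d^{-4}$, by Lemma 4(iii) with $p=4\ln d$ and the assumption $N\ge Cd/\varepsilon^2$. Thus $\Pr(\mathcal G^c)\le Cd^{-4}$.

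On $\mathcal G$, all $d+1$ inputs are positive semidefinite. The ball in Step 5 contains $R$, so projection cannot increase the loss. If some call returns $R$, then Step 4 errs only when maximum likelihood over $\{R,R'\}$ errs. By part (c), this case contributes at most $C/N$ to the risk.

If no call returns $R$, apply Eq. (A.7) to the input with the smallest $\langle E_t,H\rangle$. This gives $\|\Delta_2\|_F\ge b\ge\langle\Delta_1,H\rangle$. Applying Eq. (A.7) to $\hat S$ then gives
$$\|R'-R\|_F\le4\Lambda\|\Delta_2\|_F/\varepsilon.$$
This case contributes at most $Cd^2/(N^3\varepsilon^2)\le C/N$.

On $\mathcal G^c$, the loss is at most $(C_0d/\sqrt N+\|\hat S-R\|_F)^2$. By Lemma 4(i) and the Cauchy–Schwarz inequality, the contribution is at most $C(d^2/N)d^{-2}=C/N$.

For the lower bound, take the model $\{I,\ I+(e_1e_2^\top+e_2e_1^\top)/(4\sqrt N)\}$, where $e_1,e_2$ are coordinate vectors. The Kullback–Leibler divergence of the second latent sample from the first is at most $1/16$. Le Cam's two-point bound gives risk at least $c/N$. □

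### Appendix A.4. Proof of Theorem 4

Take $\eta=c_1\sqrt\delta$ with $c_1$ sufficiently small. In each case, the model consists of $R_\Omega$ and a compact set of decoys that does not depend on $\Omega$. As in Theorem 1, we consider the run in which every call is answered by the best decoy. It suffices to show that, with probability at least $3/4$, this decoy strictly beats $R_\Omega$ at every input of that run. Lemma 2, applied to $M_{T+1}$, then gives average risk at least $\eta^2d/2$.

*Indefinite input.* Define $\alpha\in(0,1)$, $b>1$ and $\rho\in(0,1)$ by
$$\frac\alpha{0.9}+\frac{1-\alpha}{1-\eta/2}=\frac1{1-\eta},\qquad 10\alpha+\frac{2(1-\alpha)b}\eta=\frac{25}{9\eta},\qquad\frac{\rho^2}{1-\rho^2}=n(b-1).$$
Then $\alpha\le C\eta$ and $b\le C$. Since $10\le2/\eta$, we also have $2(1-\alpha)(b-1)\ge7/9$. The decoys are $R(1/10,0)$ and the matrices $R(\eta/2,\rho xz^\top)$ for all unit vectors $x,z$. Their eigenvalues are at least $3\eta(1-\rho)\ge c\eta/d$.

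Given a symmetric $S$, take a singular value decomposition $A_{12}=\sum_{k=1}^ns_kx_kz_k^\top$. Choose $(t,P)=(1/10,0)$ with probability $\alpha$. Otherwise choose $(\eta/2,\rho x_kz_k^\top)$, with $k$ uniform. Direct inversion gives
$$\frac1n\sum_k\operatorname{tr}\big(K_{\rho x_kz_k^\top}^{-1}A\big)=b\operatorname{tr}A-\frac{2(b-1)}\rho\|A_{12}\|_{\rm tr},$$
and so
$$\mathrm E\,\frac{\operatorname{tr}(K_P^{-1}A)}t\le\frac{25\operatorname{tr}A-14\|A_{12}\|_{\rm tr}}{9\eta}.$$

Now compare $\mathrm E\,\ell_S\{R(t,P)\}$ with $\ell_S(R_\Omega)$ using Eq. (1). The terms in $w(S)$ cancel. The logarithmic terms contribute at least
$$n\{10\ln(1-\eta)+2(1-\alpha)\ln2+2\alpha\ln(10\eta)+\ln(9/25)\}.$$
This is positive for small $\eta$, because the expression in braces tends to $\ln(36/25)$. Some decoy therefore strictly beats $R_\Omega$ whenever $\langle A_{12},\Omega\rangle\le\|A_{12}\|_{\rm tr}/3$. Lemma 2 now applies exactly as in Theorem 1.

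*Free variances.* Let $k=\lceil C_1\ln d\rceil$, with $C_1$ large. For $d\ge C$ we have $k\le n/25$. The decoys are the correlation matrices of
$$\Sigma_\Pi=R_*+24\eta B\Pi B^\top,$$
where $\Pi$ ranges over the orthogonal projections of rank $k$ in $\mathbb R^{2n}$. The diagonal entries of $\Sigma_\Pi$ lie in $[1,1+4\eta]$, so the decoys belong to $\mathcal C(\eta)$.

Fix an input $S$ and a positive diagonal $D$, and now put $A=B^\top D^{-1}SD^{-1}B$. Replacing $R_*$ by $\Sigma_\Pi$ multiplies $k$ eigenvalues by 9. Since $k\ln9<n/10$, Eq. (2) gives
$$\ell_S(D\Sigma_\Pi D)-\ell_S(DR_\Omega D)>\frac{7\operatorname{tr}A+16\operatorname{tr}(\Pi A)-40\langle A_{12},\Omega\rangle}{54\eta}.\tag{A.8}$$
For every $D$, we need a $\Pi$ that makes the numerator nonnegative. This is immediate if $A=0$. Otherwise we normalize $A$ to have trace 1.

The entries of the normalized $A$ are ratios of quadratic polynomials in the $d$ diagonal entries of $D^{-1}$. Compare each entry with all multiples of $1/(144n^2)$ in $[-1,1]$. These comparisons are the signs of at most $Cn^4$ quadratic polynomials. By [15], $m\ge d$ quadratic polynomials in $d$ variables have at most $(Cm/d)^d$ sign patterns. Choose one value $A^\circ$ for each pattern that occurs. There are at most $e^{Cd\ln d}$ representatives, and every $A$ is within trace norm $1/36$ of one of them.

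For a representative $A^\circ$, let $\Pi$ project onto its $k$ leading eigenvectors, and put $M=2\{(I-\Pi)A^\circ\}_{12}$. The matrix $(I-\Pi)A^\circ$ is positive semidefinite, with trace at most 1 and norm at most $1/k$. Thus $\|M\|_{\rm tr}\le1$ and $\|M\|_F^2\le2/k$.

At $A^\circ$, the numerator in Eq. (A.8) is at least
$$7-4\operatorname{tr}(\Pi A^\circ)-20\langle M,\Omega\rangle\ge3-20\langle M,\Omega\rangle.$$
Replacing $A^\circ$ by $A$ changes it by at most $36\|A-A^\circ\|_{\rm tr}\le1$. It therefore suffices that $\langle M,\Omega\rangle\le1/10$ for at most $Te^{Cd\ln d}$ matrices $M$, all of them functions of the data. Lemma 2 with $\kappa^2=2/k$ gives the required probability when $C_1$ is large.

*Estimation when the model is known.* Every member of the model is within Frobenius distance $\Delta$ of one of the three centers $R_\Omega$, $R_*$ and $R(1/10,0)$. Here $\Delta=C\eta$ in case (a) and $\Delta=C\eta\sqrt k$ in case (b).

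Let $\hat R$ be the center that minimizes $\|\hat\tau-\tau(\hat R)\|_F$. Let $R^\circ$ be a center within $\Delta$ of the true $R$, and put $H=\tau(\hat R)-\tau(R^\circ)$. By Eq. (3),
$$\|H\|_F^2\le2\langle\hat\tau-\tau(R^\circ),H\rangle\le2\langle\hat\tau-\tau(R),H\rangle+C\Delta\|H\|_F.$$
The matrix $H$ takes at most three values. Lemma 3 and Eq. (3) therefore bound the risk by $C(1/N+\Delta^2)$, which is at most $C\delta$ in case (a) and $C\delta\ln d$ in case (b). □

## References

[1] M.T. Barlow, M. Yor, Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times, J. Funct. Anal. 49 (1982) 198–229.

[2] T.T. Cai, Y. Wang, L. Zhang, Score attack: A lower bound technique for optimal differentially private learning, arXiv:2303.07152, 2023.

[3] S. Chatterjee, P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099–1135.

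[4] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

[5] G. Deligiannidis, P.E. Jacob, E.M. Khribch, G. Wang, On importance sampling and independent Metropolis–Hastings with an unbounded weight function, arXiv:2411.09514, 2024.

[6] J. Fan, H. Liu, Y. Ning, H. Zou, High dimensional semiparametric latent graphical model for mixed data, J. Roy. Statist. Soc. Ser. B 79 (2017) 405–421.

[7] D. Fotakis, A. Kalavasis, V. Kontonis, C. Tzamos, Efficient algorithms for learning from coarse labels, In: Proceedings of the 34th Conference on Learning Theory, 2021.

[8] R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: A Bayesian Cramér–Rao bound, Bernoulli 1 (1995) 59–79.

[9] J. Guo, E. Levina, G. Michailidis, J. Zhu, Graphical models for ordinal data, J. Comput. Graphical Statist. 24 (2015) 183–204.

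[10] A. Kalavasis, A. Mehrotra, M. Zampetakis, F. Zhou, Z. Zhu, Mean estimation from coarse data: Characterizations and efficient algorithms, arXiv:2602.23341, 2026.

[11] R. Latała, Estimation of moments of sums of independent real random variables, Ann. Probab. 25 (1997) 1502–1513.

[12] R. Mitra, C.-H. Zhang, Multivariate analysis of nonparametric estimates of large correlation matrices, arXiv:1403.6195, 2014.

[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] A.K. Nikoloulopoulos, On the estimation of normal copula discrete regression models using the continuous extension and simulated likelihood, J. Statist. Plann. Inference 143 (2013) 1923–1937.

[15] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993) 573–577.

[16] G.C. Popovic, F.K.C. Hui, D.I. Warton, A general algorithm for covariance modeling of discrete data, J. Multivariate Anal. 165 (2018) 86–100.

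[17] R. Price, A useful theorem for nonlinear devices having Gaussian inputs, IRE Trans. Inform. Theory 4 (1958) 69–72.

[18] M.H. Quenouille, Approximate tests of correlation in time-series, J. Roy. Statist. Soc. Ser. B 11 (1949) 68–84.

[19] R. Vershynin, Spectral norm of products of random and deterministic matrices, Probab. Theory Related Fields 150 (2011) 471–509.

[20] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, In: Y.C. Eldar, G. Kutyniok (Eds.), Compressed Sensing: Theory and Applications, Cambridge University Press, pp. 210–268, 2012.
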